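Claude

*Autonomous unpublished manuscript*

Note

# Black-box lower bounds for dominance-based FPTAS, with half-product and scheduling examples

## Abstract

The approximation schemes of Erel and Ghosh for half-products thin the states of an $n$-stage dynamic program. Their analysis needs a dominance condition, costs that never decrease, and errors that are not amplified. We ask how fast a scheme can be if it must work for every program with these properties, and learns the program only by extending partial solutions one variable at a time. For deterministic schemes and $n2^{-n/2}\le\varepsilon\le 1/2$, the answer is $\Theta(n^2/\varepsilon)$ extensions, and the lower bound is attained on an actual half-product. For bounded-error randomized schemes and $2^{-n/2}\le\varepsilon\le(\log n)/n$, we prove a lower bound of $\Omega(n^2/(\varepsilon\log n))$. In the latter range, $\Omega(n^{3/2}/(\varepsilon\sqrt{\log n}))$ evaluations remain necessary when costs are additive and transitions may be evaluated at arbitrary states. The bounds use no complexity assumption. They do not apply to algorithms designed only for explicitly given half-products.

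*Keywords:* Half-products; Dynamic programming; Approximation scheme; Query complexity

## 1. Introduction

A half-product (HP) is a function
$$f(\mathbf x)=-\sum_i p_ix_i+\sum_{i<j}q_ir_jx_ix_j$$
of $\mathbf x\in\{0,1\}^n$ with nonnegative integer parameters. Badics and Boros [4] gave a fully polynomial time approximation scheme (FPTAS) for minimizing it, and Erel and Ghosh [7] reduced the time to $O(n^2/\varepsilon)$. For $h=K+f$, assuming that the cost of a partial solution is nonnegative and never decreases, they obtained $O(n^2\log(\varepsilon K)/\varepsilon)$. They also observed that their method needs a strong dominance condition rather than an HP formula [7, Section 3.5, Remark 4]. In this note, we study how far a method of that generality can be improved.

We first make the generality precise. A *dominance program* has $n$ stages. Its states are pairs $\langle Q,H\rangle$ of nonnegative integers, and it starts at $\langle0,0\rangle$. Setting $x_k=b$ at stage $k$ moves $\langle Q,H\rangle$ to $\langle g_k(Q,b),\varphi_k(Q,H,b)\rangle$, where:

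- **(D1)** $g_k$ is nondecreasing in $Q$, and $\varphi_k$ is nondecreasing in $Q$ and in $H$;
- **(D2)** $\varphi_k(Q,H+1,b)\le\varphi_k(Q,H,b)+1$;
- **(D3)** $\varphi_k(Q,H,b)\ge H$.

The cost $h(\mathbf x)$ is the final value of $H$, and $H^*$ is its minimum. An assignment is *$\varepsilon$-approximate* if its cost is at most $(1+\varepsilon)H^*$. Condition (D1) is the dominance rule of [7, Lemma 2], (D2) keeps thinning errors from growing, and (D3) allows expensive partial solutions to be discarded.

A program is *additive* if $\varphi_k=H+c_k(Q,b)$. The programs used for $h$ in [7] are additive. In particular, a positive HP in the sense of Janiak et al. [12] has
$$g_k=Q+q_kb,\qquad c_k=r_kQb+p_k(1-b),$$
apart from a nonnegative constant in the cost.

A *generic scheme* receives $n$ and $\varepsilon$ and must return an $\varepsilon$-approximate assignment for every dominance program. It starts with the null assignment. In one *evaluation*, it appends a bit to any partial assignment that it has already generated and learns the resulting state. All other computation is free. Thus it may backtrack, make many passes and use any thinning rule. A randomized scheme must succeed with probability at least $2/3$ on every program.

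For schemes that need only handle additive programs, we also consider *free access*. Here an evaluation returns $g_k(Q,b)$ and $c_k(Q,b)$ for any triple $(k,Q,b)$. Free access can simulate ordinary evaluations. Logarithms are to base 2.

We now review related work. Thinning goes back to Ibarra and Kim [11] and Sahni [18], who obtained $O(n^2/\varepsilon)$ for two-machine scheduling. Woeginger [19] and Halman et al. [9] developed general frameworks. The bound $n^2/\varepsilon$ arises because each stage is allowed a relative error of $\varepsilon/n$. Several explicit problems escape such an accumulation of errors. Knapsack has $\tilde O(n+\varepsilon^{-2})$ schemes [5,15], and restricted shortest paths have a near-linear bicriteria scheme [3]. Mao and Rubinstein [16] use sampling to beat the quadratic dynamic programs for sequence comparison. It is therefore natural to hope for a faster general method, perhaps a randomized one.

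Existing lower bounds concern other models. Alekhnovich et al. [2] and Jukna [13] bound the size of branching trees and incremental programs for exact and approximate knapsack. Chow and Tsitsiklis [6] and Halman and Nannicini [10] give oracle bounds for stochastic or multidimensional programs. We know of no earlier lower bound of order $n^2/\varepsilon$ for the programs considered here.

Section 2 shows that deterministic generic schemes need $\Theta(n^2/\varepsilon)$ evaluations when $n2^{-n/2}\le\varepsilon\le1/2$. So the logarithm in [7] can be removed, and nothing more can be gained at this level of generality. Section 3 contains the main construction. It shows that, for $2^{-n/2}\le\varepsilon\le(\log n)/n$, randomization saves at most a factor of order $\log n$. For additive programs with free access, we obtain a weaker randomized bound in the same range.

## 2. Deterministic schemes

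We give the upper bound first. It combines thinning with two known devices: Megiddo's parametric search [17], and the progressively finer tests of Ergun et al. [8].

### 2.1. DP

**Lemma 1.** *Let $\Delta\ge0$ be real. If two states at the same stage satisfy $Q\le Q'$ and $H\le H'+\Delta$, then so do their successors under the same decision.*

**Proof.** The claim for $Q$ is part of (D1). By (D1) and (D2),
$$\varphi_k(Q,H,b)\le\varphi_k(Q',H,b)\le\varphi_k(Q',H',b)+\max\{0,H-H'\}.\qquad\square$$

The following procedure takes parameters $C\ge0$ and $\Delta>0$. It treats all costs up to $k\Delta$ as one class, which makes it cheap when $\Delta$ is large.

**Procedure THIN$(C,\Delta)$:**

Step 0: Let $\Omega_0$ contain the null assignment.

Step 1: For $k=1$ through $n$:

(a) Extend each member of $\Omega_{k-1}$ by 0 and by 1.

(b) Discard the extensions with $H>C+k\Delta$.

(c) Give each remaining extension the level $\max\{0,\lceil H/\Delta\rceil-k\}$. From each level, put in $\Omega_k$ the one with the smallest $Q$, breaking ties lexicographically.

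Step 2: If $\Omega_n$ is empty, fail. Otherwise return its cheapest member.

**Lemma 2.** *THIN$(C,\Delta)$ makes at most $2n(C/\Delta+2)$ evaluations, and any assignment it returns costs at most $C+n\Delta$. If $H^*\le C+\Delta$, it returns an assignment of cost at most $H^*+n\Delta$.*

**Proof.** The levels lie between 0 and $\lceil C/\Delta\rceil$. This and Step 1(b) give the first two claims.

Let $\langle Q_k^*,H_k^*\rangle$ be the states along an optimal assignment $\mathbf x^*$. We show by induction that $\Omega_k$ has a member with $Q\le Q_k^*$ and $H\le H_k^*+k\Delta$. Extend such a member of $\Omega_{k-1}$ by $x_k^*$. By Lemma 1 and (D3), the extension has $Q\le Q_k^*$ and
$$H\le H_k^*+(k-1)\Delta\le C+k\Delta.$$
It therefore survives Step 1(b). The member retained from its level has no larger $Q$. That member costs at most $k\Delta$ if the level is 0, and less than $H+\Delta$ otherwise. In both cases it costs at most $H_k^*+k\Delta$. □

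### 2.2. FPTAS

**Theorem 1.** *For $0<\varepsilon\le1$, there is a deterministic generic scheme that uses $O(n^2/\varepsilon)$ evaluations and arithmetic operations. It needs no prior bounds on $H^*$.*

**Proof.** We first locate $H^*$ within a factor of $n$. THIN$(0,\Delta)$ keeps at most one state per stage. By Lemma 2, its failure implies $H^*>\Delta$, and its success implies $H^*\le n\Delta$. If it succeeds for $\Delta=1/(2n)$, it has found an assignment of cost 0, and we stop.

Otherwise, start with $[u,v)=[1/(2n),\infty)$. We maintain three properties:

- THIN$(0,u)$ fails.
- THIN$(0,v)$ succeeds if $v$ is finite.
- The stages simulated so far run identically for all $\Delta\in[u,v)$.

The next stage $k$ depends on $\Delta$ only through at most two comparisons $\Delta\ge t$, where $t=H/k$. For each such $t$ lying in $(u,v)$, run THIN$(0,t)$. Set $u=t$ on failure and $v=t$ on success. Both comparisons are then constant on $[u,v)$.

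After $n$ stages and $O(n^2)$ evaluations, every $\Delta\in[u,v)$ behaves like $u$ and so fails. Hence $v\le H^*$. In particular $v$ is finite, so $H^*\le nv$.

Next, set $B=v$. For $j=\lceil\log_8n\rceil$ down to 4, run THIN$(2^jB,4^jB/n)$, and replace $B$ by $2^jB$ if it fails. Suppose that $B\le H^*\le8^jB$ before this step. After a failure, the new $B$ satisfies $B\le H^*\le4^jB$. After a success, $H^*\le(2^j+4^j)B$. As $j\ge4$, both cases give $B\le H^*\le8^{j-1}B$. These runs use at most $\sum_j2n(n2^{-j}+2)=O(n^2)$ evaluations.

Now $B\le H^*\le512B$, and THIN$(512B,\varepsilon B/n)$ completes the task. Each evaluation is accompanied by a constant number of arithmetic operations, counting ceilings. □

### 2.3. Lower bound

A *job of size $p$* is a stage that adds $p$ to $Q$ if $b=1$, and adds $p$ to $H$ if $b=0$. One may think of a job that is either processed on a machine or outsourced. Jobs of size 0 serve to pad a program to $n$ stages.

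**Theorem 2.** *Let $n2^{-n/2}\le\varepsilon\le1/2$ and $m=\lfloor n/2\rfloor$. There is a positive HP on which every deterministic generic scheme makes more than $m^2/(16\varepsilon)-m$ evaluations. This holds even for schemes that have free access and need only handle additive programs.*

**Proof.** Let $W=2^s$ be the largest power of two not exceeding $m/(4\varepsilon)$. The range of $\varepsilon$ ensures that $0\le s\le n/2-3$. Take jobs of sizes $1,2,\dots,W/2$, followed by $m$ unit jobs and padding. Their total size is $A=W-1+m$. The last stage costs $Q$ if $x_n=1$ and $A$ if $x_n=0$.

This is the positive HP with $p_k=q_k$ and $r_k=0$ for $k<n$, with $(p_n,q_n,r_n)=(A,0,1)$, and with $K=2A$. Every assignment costs at least $A$.

Run the scheme on this program, and let $\mathbf x$ be its output. Consider the $mW$ pairs $(k,z)$ in which $k$ is one of the $m$ unit stages and $0\le z<W$. Mark a pair if the scheme evaluated stage $k$ at $Q=z$, or if $\mathbf x$ enters stage $k$ with $Q=z$.

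Suppose that at most $mW/2$ pairs are marked. Then some $z$ is unmarked at $m/2$ or more unit stages. At each of these stages, change $g_k(z,1)$ from $z+1$ to $z$. The transitions remain nondecreasing, so we still have an additive dominance program.

On the new program the scheme receives the same answers and returns $\mathbf x$. The states along $\mathbf x$ are unchanged, so it still costs at least $A$. However, we can reach $Q=z$ with the first $s$ jobs, choose $b=1$ at exactly the altered unit stages, and set $x_n=1$. This shows that $H^*\le A-m/2$. Therefore
$$\varepsilon H^*<\varepsilon W+\varepsilon m/2\le m/2\le h(\mathbf x)-H^*,$$
a contradiction.

Hence more than $mW/2$ pairs are marked. At most $m$ marks come from $\mathbf x$, and $W>m/(8\varepsilon)$. □

### 2.4. Remarks

1. The same order of bound holds for $f$-minimization over these programs. For $n2^{-n/2}\le\varepsilon\le1/32$, build the example for accuracy $2\varepsilon$ and put $f=h-2A$. Then $W>2m$, so $|\min f|\le A+m\le2H^*$ in all the programs used. An error of at most $\varepsilon|\min f|$ is thus at most $2\varepsilon H^*$.

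2. The argument also applies to an instance of two-machine makespan, for $n2^{-n/4}\le\varepsilon\le1/4$. Take $m=2\lfloor n/4\rfloor$, and let $W$ be the largest power of two not exceeding $m/(8\varepsilon)$. After the unit jobs, repeat the jobs $1,2,\dots,W/2$ and add one job of size $m/2$. Let the last stage replace $H$ by $\max\{Q,H\}$. Every schedule has makespan at least $W-1+3m/4$, whereas $m/2$ alterations at one value $z$ permit $W-1+m/2$. So deterministic generic schemes need $\Omega(n^2/\varepsilon)$ evaluations on this instance, matching the bound of Sahni [18].

3. Kellerer and Strusevich [14] obtained $O(n^2/\varepsilon)$ time for positive HP under a convexity assumption. Theorem 1 needs neither convexity nor the HP form.

## 3. Randomized schemes

The alterations in Theorem 2 lie along one row, much as in the hardness framework of Abboud and Backurs [1] for deterministic approximation. Random sampling would find that row quickly. To defeat sampling, we use about $1/\varepsilon$ separate lanes, all containing hidden savings. Only one lane pays out its savings in full, and a scheme cannot recognize that lane until it has collected more than half of them.

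### 3.1. The construction

The parameters are positive integers $R$, $M=2^\ell\ge2$, $L=2^s$ and $S\ge M$. Define the *anchors*
$$\alpha(\lambda,t)=\lambda S+t(M-1),\qquad \lambda=0,1,2,\dots,\quad 0\le t\le R.$$
We call $\lambda$ a *lane*. The program begins with padding and with jobs of sizes $S,2S,\dots,2^{s-1}S$. These lead to any chosen anchor $\alpha(\lambda,0)$ with $\lambda<L$. Then come $R$ rounds. Round $t$ consists of the following $3\ell+1$ stages:

(a) Jobs of sizes $1,2,\dots,M/2$.

(b) $\ell$ stages that replace $Q$ by $Q-y(k,Q)$, where $k$ is the stage and $y(k,Q)\in\{0,1\}$.

(c) Jobs of sizes $1,2,\dots,M/2$ again.

(d) One stage that raises $Q$ to the least anchor $\alpha(\lambda,t)\ge Q$.

The stages in (b) and (d) ignore the decision and leave $H$ unchanged. A single last stage, specified later, follows round $R$.

Each lane $\lambda<L$ has one *needle* in each round $t$. It is a pair $(k,Q)$, where $k$ is a stage in part (b) of that round and
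$$Q=\alpha(\lambda,t-1)+a,\qquad 1\le a\le M-1.$$
A needle thus has $N=\ell(M-1)$ possible positions, and different needles have disjoint sets of positions. It is either active or inactive, and $y(k,Q)=1$ exactly at the active needles. An assignment *collects* an active needle if it passes through it. All stages described so far are additive and satisfy (D1)–(D3).

Let $A=S(L-1)+2R(M-1)$ be the total size of the jobs. The *gain* of an assignment is $A-Q-H$, measured just before the last stage.

**Lemma 3.** *An assignment collects at most one needle per round, and its lane never decreases. If it collects $e$ needles and changes lane $d$ times, its gain is at most $e-(S-M)d$. For each $\lambda<L$, some assignment stays in lane $\lambda$ and has gain equal to the number of active needles in that lane.*

**Proof.** Suppose that round $t$ starts at $\alpha(\lambda,t-1)$, and that parts (a) and (c) add $a$ and $a'$ to $Q$. Only the needle of lane $\lambda$ can be collected. Let $\delta=1$ if it is collected, and $\delta=0$ otherwise. Before part (d), we have $Q=\alpha(\lambda,t)+u$, where
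$$u=a-\delta+a'-(M-1),\qquad |u|\le M-1.$$
If $u\le0$, part (d) keeps the lane and adds $-u$ to $Q$. If $u>0$, it moves to lane $\lambda+1$ and adds $S-u>S-M$. Every job adds its size to $Q+H$, whatever the decision. This proves the bound on the gain.

For the last claim, take $a$ to be the offset of the needle and $a'=M-a$ when the needle is active. Take $a=0$ and $a'=M-1$ when it is inactive. Then $u=0$ in every round. □

An evaluation at a possible position of a needle is a *probe* for that needle. The needle is *found* when its actual position is probed. Given the earlier answers, an evaluation depends on the needles only through at most one probe. This holds with or without free access.

**Lemma 4.** *Let the needle positions be uniform, mutually independent, and independent of all other random choices. A scheme that makes at most $T$ evaluations finds at most $2T/N$ needles in expectation.*

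**Proof.** Fix everything except the position of one needle. Consider the run in which every probe for it has $y=0$, and let $\pi_1,\dots,\pi_w$ be the distinct positions probed for it, in order. The needle is found with probability $w/N$.

If it lies at $\pi_i$, the scheme makes at least $i$ probes for it. If it lies elsewhere, the scheme makes at least $w$. The expected number of probes for it is therefore at least
$$\frac{w(w+1)/2+(N-w)w}{N}\ge\frac w2.$$
So the probability of finding it is at most $2/N$ times the expected number of probes for it. Average over the fixed choices and sum over the needles. □

### 3.2. The general case

**Theorem 3.** *Let $n\ge256$ and $2^{-n/2}\le\varepsilon\le1/32$. If a randomized generic scheme always makes at most $T$ evaluations, then*
$$T\ge2^{-18}\,\frac n\varepsilon\,\min\Big\{\frac1\varepsilon,\frac n{\log n}\Big\}-n.$$
*In particular, $T=\Omega(n^2/(\varepsilon\log n))$ for $2^{-n/2}\le\varepsilon\le(\log n)/n$.*

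**Proof.** Put $U=\min\{1/\varepsilon,n/\log n\}\ge32$. Let $M$ and $L$ be the largest powers of two not exceeding $U/16$ and $1/(16\varepsilon)$, respectively. Set
$$R=2\lfloor n/(16\ell)\rfloor,\qquad S=2R.$$
Then $R\ge n/(16\ell)\ge M$. The rounds take at most $4\ell R\le n/2$ stages, and $s+1\le n/2$, so the construction fits into $n$ stages. Also,
$$\varepsilon A<2\varepsilon R(L+M)\le R/4. \tag{1}$$

Make all needles active. By Lemma 3, the largest gain is $R$, and it is attained in every lane $\lambda<L$. Since $S-M\ge R$, an assignment with positive gain never changes lane.

We now define the last stage. Let
$$\psi(v)=\begin{cases}v+R/2,&v\le A-R,\\ A-R/2,&A-R\le v\le A-R/2,\\ v,&v\ge A-R/2.\end{cases}$$
Let $\hat Q$ be the least anchor $\alpha(\lambda,R)\ge Q$, so that $\hat Q=Q$ on reachable states. The last stage leaves $Q$ unchanged. In the program $I_\emptyset$, it replaces $H$ by $\psi(\hat Q+H)$. For $0\le\mu<L$, the program $I_\mu$ does the same, except that it uses $\hat Q+H$ when $\hat Q=\alpha(\mu,R)$.

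These are dominance programs. The slopes of $\psi$ are 0 and 1, which gives (D2) and monotonicity in $H$. Moreover, $v\le\psi(v)\le v+R/2$, which gives (D3). It also gives monotonicity in $Q$, because consecutive anchors differ by $S\ge R/2$.

In $I_\mu$ we have $H^*=A-R$. By (1), an $\varepsilon$-approximate assignment costs less than $A-R/2$. It must therefore end in lane $\mu$ with gain greater than $R/2$.

Let the scheme evaluate its own output before stopping, so that it makes at most $T'=T+n$ evaluations. Say that it *opens* lane $\lambda$ when it generates a partial assignment of length $n-1$ that ends in lane $\lambda$ with gain greater than $R/2$. All prefixes of that assignment have been generated. Opening a lane thus requires finding more than $R/2$ of its needles.

Choose the needle positions and $\mu$ uniformly and independently. With the same needles and coin tosses, the runs on $I_\emptyset$ and $I_\mu$ agree until lane $\mu$ is opened. Success on $I_\mu$ therefore implies that the run on $I_\emptyset$ opens lane $\mu$. That run is independent of $\mu$, and by Lemma 4 it opens at most $4T'/(NR)$ lanes in expectation. Hence
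$$\frac23\le\frac{4T'}{NRL},\qquad\text{that is,}\qquad T'\ge\frac{NRL}{6}.$$
Finally, $N\ge\ell M/2$, $M>U/32$, $R\ge n/(16\ell)$ and $L>1/(32\varepsilon)$. Thus $NRL>2^{-15}Un/\varepsilon$. □

### 3.3. The additive case

The last stage above is not additive, and the proof needs the restriction to generated states. Without these two features, a scheme can estimate the worth of a lane by sampling its rounds. We counter this by making the lanes differ by only about $\sqrt R$ active needles.

**Theorem 4.** *Let $n$ be sufficiently large and $2^{-n/2}\le\varepsilon\le(\log n)/n$. Every randomized scheme for additive dominance programs makes $\Omega(n^{3/2}/(\varepsilon\sqrt{\log n}))$ evaluations in the worst case, even with free access.*

**Proof.** Set
$$\rho=\Big\lfloor\sqrt{n/(8\log n)}\Big\rfloor,\qquad R=\rho^2,\qquad D=5\rho,\qquad S=11\rho.$$
Let $M$ and $L$ be the largest powers of two not exceeding $\rho$ and $1/(16\varepsilon)$, respectively. As before, the construction fits into $n$ stages. We have $S-M\ge2D$ and
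$$\varepsilon A<\varepsilon SL+2\varepsilon RM\le\frac{11\rho}{16}+\frac\rho4<D.$$
The last stage adds $Q$ to $H$. The program is then additive, and the cost of an assignment is $A$ minus its gain.

The activity of the needles of a lane is described by $R$ bits. We use two distributions:

- Under $\mathcal P_0$, the bits are fair and independent, conditioned on the sum of the first $t$ bits lying within $D$ of $t/2$ for every $t$.
- Under $\mathcal P_1$, they are independent with mean $1/2+\eta$, where $\eta=5D/R=25/\rho$, conditioned on their sum being at least $R/2+4D$.

Before conditioning, either sum has variance at most $R/4=D^2/100$. By the inequalities of Kolmogorov and Chebyshev, each conditioning event has probability at least $0.99$. Conditioning thus changes any probability by at most $0.01$.

In Experiment $i$, for $i=0,1$, choose the needle positions and a lane $\mu<L$ uniformly. Draw the bits of lane $\mu$ from $\mathcal P_i$ and those of every other lane from $\mathcal P_0$, all independently. Let the scheme evaluate its output, and let $T'$ bound its total number of evaluations. Put $w=\lfloor10^{-6}R\rfloor$. Let $E$ be the event that the scheme finds more than $w$ needles of lane $\mu$, or that its output collects at least $D$ needles of lane $\mu$.

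Consider Experiment 1. The best gain is at least $R/2+4D$, so an $\varepsilon$-approximate assignment has gain at least $R/2+3D$. Suppose that it plays its rounds in $v$ lanes and collects $e$ needles in lane $\mu$. In $\tau$ consecutive rounds of any other lane, it collects at most $\tau/2+2D$ needles. By Lemma 3, its gain is at most
$$R/2+2Dv+e-2D(v-1)=R/2+2D+e.$$
Hence $e\ge D$, and $\Pr_1(E)\ge2/3$.

In Experiment 0, the run is independent of $\mu$. The output collects $D$ or more needles in at most $R/D$ lanes. By Lemma 4 and Markov's inequality,
$$\Pr\nolimits_0(E)\le\frac{2T'}{NLw}+\frac R{DL}=\frac{2T'}{NLw}+o(1).$$

To compare the experiments, fix everything except the bits of lane $\mu$. We can decide $E$ by simulating the scheme, reading a bit only when its needle is found, and stopping if a $(w+1)$th needle of that lane is found. This reads at most $w$ bits. Before conditioning, the bits read are independent and identically distributed, in whatever order they are read.

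The relative entropy, in nats, of a bit of mean $1/2+\eta$ with respect to a fair bit is at most $4\eta^2$. Pinsker's inequality therefore gives
$$\Pr\nolimits_1(E)-\Pr\nolimits_0(E)\le\eta\sqrt{2w}+0.02<0.06.$$
It follows that $T'=\Omega(NLR)$. Since $\ell=\Theta(\log n)$, we have $NLR=\Theta(n\rho/\varepsilon)$. The $n$ evaluations of the output are negligible in comparison. □

### 3.4. Remarks

1. If the whole trade-off curve is wanted, the bound $\Omega(n^2/(\varepsilon\log n))$ holds in the range of Theorem 4 even for additive programs with free access. Suppose that a scheme must list assignments together with their final states. For every reachable final state $\langle Q,H\rangle$, some listed state must have $Q'\le Q$ and $H'\le(1+\varepsilon)H$. Use the parameters of Theorem 3 with an idle last stage. By (1), a state of gain $R$ can be covered only by one of gain greater than $R/2$. That state lies in the same lane, since in a lower lane its gain would exceed $R$. Evaluating one such listed assignment per lane finds more than $LR/2$ needles. Lemma 4 then gives $T+nL\ge NRL/6$.

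2. The exact procedures of [7] take time proportional to $n\sum_i q_i$, or to $n$ times an upper bound on $H^*$. These bounds cannot be improved in general by a generic exact algorithm, even a randomized one. In the example of Theorem 2, take any power of two $W$ with $m\le W\le2^{n/2-1}$, and alter one uniformly chosen pair. An optimal assignment must pass through that pair. This requires $T+n\ge2mW/3=\Omega(nA)$, while $\sum_iq_i=A$ and $H^*=A-1$.

3. Our bounds depend on the scheme having to handle programs that are not half-products. If the HP form is promised, $O(n)$ evaluations determine the function, and no comparable query bound is possible.

## 4. Conclusion

For programs satisfying (D1)–(D3) and $n2^{-n/2}\le\varepsilon\le1/2$, the order $n^2/\varepsilon$ is both attainable and unavoidable for deterministic generic schemes. For $2^{-n/2}\le\varepsilon\le(\log n)/n$, randomization can save at most a logarithmic factor. In these ranges, a substantially faster scheme for half-products must use more than (D1)–(D3), for instance the linear dependence of the transitions on $Q$.

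The randomized case is not completely settled. Theorem 3 leaves a gap of $\log n$ for small $\varepsilon$ and gives no superlinear bound for constant $\varepsilon$. For additive programs and small $\varepsilon$, the complexity lies between $n^{3/2}/(\varepsilon\sqrt{\log n})$ and $n^2/\varepsilon$.
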